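# Refitting Black-Box Learners for Functional Estimation: A Sharp Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when refitting a black-box regression learner yields $\sqrt n$ inference for a smooth functional if the covariate density is unknown and has no regularity. The learner may be nonlinear, may tune itself, and may memorize its input. We assume only an excess-risk bound of size $r^2$ relative to the true regression function, valid also under misspecification. The minimax error is then $n^{-1/2}+r^{3/2}$, up to subpolynomial factors. Every such learner with rate $n^{-a}$, $a>1/3$, gives efficient inference after $O(n^{1/3})$ refits on resampled, randomly relabeled data. For $a<1/3$ the parametric rate is impossible, even with $\exp(n^{1/3})$ refits on arbitrary datasets. Given a density estimate with error $s\ge r$, a variant for finite-variance labels replaces the product rate $rs$ of double machine learning by $r^{3/2}s^{1/2}$, and these exponents are also sharp.

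## 1 INTRODUCTION

Suppose we observe $n$ independent copies of $(X,Y)$, where $Y=f^\star(X)+\varepsilon$ and $X$ has an unknown density $p$ on $[0,1]^d$. We have a regression learner `Alg` and want to estimate a smooth functional $\tau(f^\star)$. The plug-in estimator inherits the learner's error at first order. The usual correction needs the influence function, which contains $1/p$ and cannot be estimated at any uniform rate when $p$ is rough.

Yu, Mukherjee, Banerjee and Ritov (2026) propose another route: keep the learner sealed and refit it on modified data. They analyze two estimators that are linear in the responses. For the Nadaraya–Watson estimator and functionals without derivatives, their efficiency condition is smoothness $\beta>d$, which corresponds to a regression rate faster than $n^{-1/3}$. They leave open a theory for general nonlinear learners.

We give such a theory and show that $n^{-1/3}$ is its exact threshold. The result falls strictly between two known benchmarks.

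| What the analyst has | Error beyond $n^{-1/2}$ | Threshold for $r$ |
|---|---|---|
| One fit with error $r$ (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024) | $r$ | $n^{-1/2}$ |
| **A sealed learner that can be refitted (this paper)** | $r^{3/2}$ | $n^{-1/3}$ |
| An explicit class containing $f^\star$, with stochastic error $r$ (Gu et al., 2026) | $r^2$ | $n^{-1/4}$ |

The last row requires solving an adversarial program over the class. An ensemble or an automated pipeline does not expose such a class, and its possible outputs need not form a small one.

**Main contributions:** **(1)** We construct a refitting procedure with error $n^{-1/2}+r^{3/2}(\log n)^{1/4}$. It needs no linearity, stability or complexity bound for the learner, and it also applies to treatment effects with arbitrary propensity scores under overlap. **(2)** For every rate exponent $a>1/3$, one universal tuning gives valid confidence intervals and efficiency. **(3)** We prove that the power $3/2$ is optimal. The threshold $1/3$ remains even when the learner keeps improving on arbitrarily large artificial datasets. **(4)** We find the sharp exponents when a density estimate is also available.

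**Organization** Section 2 gives the assumptions and the procedure. Section 3 states the results, and Section 4 discusses their limits. Related work and all proofs are in the supplement.

## 2 BIAS REMOVAL VIA REFITTING

### 2.1 Functionals and Black-Box Learners

Write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm.

**Assumption 2.1 (data).** We have $|f^\star|\le1$ and $0<p_{\min}\le p\le p_{\max}$. The noise is independent of $X$, centered and sub-Gaussian, with variance $\sigma^2$.

**Assumption 2.2 (SF).** Each $g$ with $|g|\le1$ has a derivative $t_g$ with $|t_g|\le L$. For all $|f|,|g|\le1$,
$$\Big|\tau(f)-\tau(g)-\int t_g\,(f-g)\Big|\le L\|f-g\|_2^2,\qquad \|t_f-t_g\|_2\le L\|f-g\|_2 .$$

For example, $t_g=\phi'(g)$ when $\tau(g)=\int\phi(g)$. The procedure uses $t_g$, which comes from differentiating $\tau$ alone. It is not given the influence function $\alpha^\star(X)\varepsilon$, where $\alpha^\star=t_{f^\star}/p$. The efficiency bound is $V^\star=\sigma^2\int t_{f^\star}^2/p$.

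For a law $\nu$ of $(X,Y)$, let $\mathcal R_\nu(g)=\mathbb E_\nu(Y-g(X))^2$ and $\|g\|_\nu^2=\mathbb E_\nu\, g(X)^2$.

**Assumption 2.3 (learner).** Let $\nu$ be the true data law or any law with $|Y|\le3$. The output $\hat g$ of `Alg` on $m$ independent draws from $\nu$ satisfies
$$\mathbb E\Big[\mathcal R_\nu(\hat g)-\mathcal R_\nu(f^\star)-\tfrac12\|\hat g-f^\star\|_\nu^2\Big]\le r^2. \tag{2.1}$$

Under the true law, this says that the mean squared error is at most $2r^2$. Under other laws, it asks the learner to predict roughly as well as the single function $f^\star$. Any excess-risk bound against a class containing $f^\star$ implies it.

For example, let $\mathcal G\ni f^\star$ be a bounded class with uniform $L^2$ entropy $O(x^{-\varrho})$ at scale $x$, where $\varrho<2$. Appendix B.4 shows that (2.1) holds with $r\asymp m^{-1/(2+\varrho)}$ for each of the following learners:

- least squares over $\mathcal G$, convex or not;
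- stacking of this fit with a fixed number of arbitrary bounded learners;
- hold-out selection among the same learners, when $\mathcal G$ is convex.

For a Hölder ball $\varrho=d/\beta$, so the exponent exceeds $1/3$ exactly when $\beta>d$.

Some guarantee beyond the true law is necessary. The learner that always returns zero has error at most $r$ whenever $|f^\star|\le r$, and Lemma 8 shows that an error of order $r$ is then unavoidable.

### 2.2 An Overview of the Refitting Procedure

Fix a constant $W\ge2L/p_{\min}$, and let $\mathrm{clip}_W$ denote truncation to $[-W,W]$.

> **Algorithm 1: Refitting with randomized labels**
>
> **Input:** $m,T,\eta,\lambda$, and a function $w^0$ with $|w^0|\le W$ that depends only on the pilot step (default $0$).
>
> 1. **Pilot.** Run `Alg` on the first $m$ observations and clip to $[-1,1]$. Call the result $\hat f$, and put $t=t_{\hat f}$.
> 2. **Pool.** Toss $N=2(n-m)-\lceil n^{2/3}\rceil$ fair coins $B_i$. If $B_i=1$, let $(X_i,Y_i)$ be the next unused observation. Otherwise draw $X_i$ uniformly. If the observations run out, return $\tau(\hat f)$. Set $w_{1,i}=w^0(X_i)$.
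> 3. **Refit.** For $k=1,\dots,T$:
>    - Put $\rho_{k,i}=(1-B_i)\,t(X_i)-B_iw_{k,i}$.
>    - For each sign $\pm$, draw $m$ indices uniformly with replacement. Give each draw of index $i$ a fresh label in $\{-3,3\}$ with mean $\hat f(X_i)\pm\eta\rho_{k,i}$. Run `Alg` on these covariates and labels, and clip to $[-7,7]$ to get $g_k^\pm$.
>    - For every $i$, set
>    $$w_{k+1,i}=\mathrm{clip}_W\Big(w_{k,i}+\frac{(g_k^+-g_k^-)(X_i)-\lambda(w_{k,i}-w_{1,i})}{32\eta}\Big).$$
>
> **Output:** with $\bar g_k=(g_k^++g_k^-)/2$,
> $$\hat\tau=\tau(\hat f)+\frac2{NT}\sum_{k,i}\Big[(1-B_i)\,t(X_i)(\bar g_k-\hat f)(X_i)+B_iw_{k,i}\big(Y_i-\bar g_k(X_i)\big)\Big].$$

The vector $\rho_k$ records the imbalance of the current weights. The bias of those weights is the inner product of $\rho_k$ with the unknown residual $f^\star-\hat f$. Both tilted fits must compete with $f^\star$, so they bracket this bias to within order $r^2/\eta$. A narrow bracket identifies the bias. A wide bracket makes $g_k^+-g_k^-$ a direction that improves the weights. After $T$ rounds the error is of order $\eta/T+r^2/\eta$.

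The obstacle is that a learner may memorize which points are real, making the apparent improvement spurious. Randomized labels limit what it can discover about each $B_i$ as long as $T\eta^2$ is small. This constraint leads to $\eta^3+r^2/\eta$, whose minimum is of order $r^{3/2}$.

## 3 MAIN RESULTS

Constants depend only on $L,W,p_{\min},p_{\max}$, the sub-Gaussian bound, and any exponents fixed in the statement. All statements are for large $n$.

### 3.1 Attainable Rates and Efficiency

Let $\bar w=T^{-1}\sum_{k\le T}w_k$.

**Theorem 1.** *Under Assumptions 2.1–2.3 there are $c,C>0$ with the following property. If $m\le n/2$, $T\ge\log n$, $\eta^2T\log n\le c$ and $0\le\lambda\le\eta$, then*
$$\hat\tau-\tau(f^\star)=\frac2N\sum_{i=1}^NB_i\bar w_i\varepsilon_i+\mathrm{Rem},\qquad \mathbb E|\mathrm{Rem}|\le C\Big(\frac\eta T+\frac{r^2}\eta+\lambda+\frac1n\Big). \tag{3.1}$$
*In particular, let $r=n^{-a}$ with $0<a<1/2$, and take $\eta=(r^2/\log n)^{1/4}$, $T=\lfloor c/(\eta^2\log n)\rfloor$ and $\lambda=0$. Then*
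$$\mathbb E|\hat\tau-\tau(f^\star)|\le C\big(n^{-1/2}+r^{3/2}(\log n)^{1/4}\big). \tag{3.2}$$

Above the threshold, the learner's exponent need not be known. Take
$$m=\Big\lceil\frac n{\log n}\Big\rceil,\qquad T=\lceil n^{1/3}\rceil,\qquad \eta=\frac{n^{-1/6}}{\log^2n},\qquad \lambda=\frac{n^{-1/2}}{\log n}, \tag{3.3}$$
and define $\hat V=4nN^{-2}\sum_iB_i\bar w_i^2\,(Y_i-\hat f(X_i))^2$, with $\hat V=0$ if the observations run out.

**Theorem 2.** *Suppose Assumptions 2.1–2.3 hold with $r=O(m^{-a})$ for some $a>1/3$, and use (3.3).*

*(a) For every $z>0$, the interval $\hat\tau\pm z\sqrt{(\hat V+1/\log n)/n}$ covers $\tau(f^\star)$ with probability at least $\mathbb P(|\mathcal N(0,1)|\le z)-o(1)$. If $w^0=0$, then $\mathbb E\hat V\le V^\star+o(1)$. Both statements are uniform over the learners and data laws satisfying the assumptions.*

*(b) If $\mathbb E\|w^0-\alpha^\star\|_2^2\to0$, however slowly, then $\hat\tau$ is asymptotically linear with influence function $\alpha^\star(X)\varepsilon$. In particular,*
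$$\sqrt n\,\big(\hat\tau-\tau(f^\star)\big)\xrightarrow{d}\mathcal N(0,V^\star).$$

For every fixed $p$, the condition in (b) holds with $w^0=t/\max(\hat p,p_{\min})$, where $\hat p$ is a consistent histogram from the pilot sample.

The argument does not use the geometry of the covariates. It therefore extends to missing outcomes and, arm by arm, to average treatment effects.

**Corollary 3.** *Observe $n$ independent copies of $(X,B,BY)$, with $X$ in any measurable space, $|Y|\le1$ and $\mathbb P(B=1\mid X)\ge e_0>0$. Let $f^\star(x)=\mathbb E[Y\mid X=x,B=1]$. If Assumption 2.3 holds with $m\le e_0n/4$ and $r=n^{-a}$, $0<a<1/2$, then $\mathbb Ef^\star(X)$ can be estimated with the error bound (3.2), with $C$ depending on $e_0$.*

### 3.2 Limits of Refitting

A *wrapper* is any randomized estimator that sees the data and may call `Alg` adaptively on finite datasets of its own choosing. This includes replication, reweighting, subsampling and synthetic data.

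**Theorem 4.** *Let $\tau(f)=\int f$, $\varepsilon\sim\mathcal N(0,1)$ and $1/2\le p\le3/2$.*

*(a) Fix $0<a<1/2$ and $0<\xi<1$, and put $r=n^{-a}$. For every wrapper, with no limit on its calls, there are $f^\star$, $p$ and a learner satisfying Assumption 2.3 at every size $m\ge n/4$ such that*
$$\mathbb P\big(|\hat\tau-\tau(f^\star)|\ge c\,r^{3/2}n^{-\xi/2}\big)\ge1/3.$$

*(b) Fix $0<a<1/3$ and put $\xi=(1/3-a)/15$. For every wrapper making at most $\exp(n^{1/3})$ calls, there are $f^\star$, $p$ and a learner such that*
$$\mathbb E\mathcal R_\nu(\hat g)-\mathcal R_\nu(f^\star)\le m^{-2a}\quad\text{for all }m\ge1\text{ and all }\nu\text{ with }\mathbb E_\nu[Y^2\mid X]\le9, \tag{3.4}$$
*and yet $\mathbb P\big(|\hat\tau-\tau(f^\star)|\ge c\,n^{-1/2+\xi}\big)\ge1/3$.*

Constant regression functions, with the sample mean as learner, give the usual $n^{-1/2}$ lower bound. Hence, under Assumption 2.3 with $m=\lfloor n/2\rfloor$ and $r=n^{-a}$, the minimax error over all wrappers is
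$$n^{-\min\{1/2,\;3a/2\}+o(1)}.$$

The learner in (a) is a fixed shrunken regressogram, so even its source code would not help. Part (b) rules out lowering the threshold by enlarging the dataset.

### 3.3 Refitting with a Density Estimate

Given a density estimate with error $s$, double machine learning has a remainder of order $rs$ when $s\ge r$. Refitting improves this for learners that tolerate finite-variance labels.

**Assumption 3.1 (learner, finite variance).** With $m=\lfloor n/3\rfloor$, inequality (2.1) holds for the true law and for every $\nu$ with covariate density in $[1/2,2]$ and $\mathbb E_\nu[Y^2\mid X]\le M_0$. Here $M_0$ is a sufficiently large constant.

**Theorem 5.** *Let $r=n^{-a}$ and $s=n^{-b}$, with $0\le b\le a<1/2$. Suppose Assumptions 2.1, 2.2 and 3.1 hold, and that a function $\hat p\ge p_{\min}$ with $\|\hat p-p\|_2\le s$ is given. A wrapper making $O(s/r)$ calls attains, uniformly,*
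$$\hat\tau-\tau(f^\star)=O_P\big(n^{-1/2}+r^{3/2}s^{1/2}\big).$$
*Conversely, in the setting of Theorem 4 and for every $0<\xi<1$, every wrapper has error at least $c\,r^{3/2}s^{1/2}n^{-\xi/2}$ with probability at least $1/3$ on some such instance.*

The condition for the parametric rate thus changes from $2a+2b\ge1$ to $3a+b\ge1$.

## 4 CONCLUDING DISCUSSION

**Scope:** The procedure is run separately for each functional and includes a residual correction. It does not produce one fit to be plugged into all functionals. Functionals involving derivatives of $f^\star$ are outside Assumption 2.2.

**Remaining gaps:** At $a=1/3$, bound (3.2) exceeds the parametric rate by $(\log n)^{1/4}$. Under the stronger guarantee (3.4), we determine the threshold but not the best exponent below it.

**Computation:** Theorem 2 uses $O(n^{1/3})$ fits, each on fewer than $n$ points. We have not proved that this many are necessary.

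# Supplementary Materials

Section A discusses earlier work and Section B collects auxiliary results. Sections C to F prove the main results.

## A Related Work

**Undersmoothing.** Efficient plug-in estimators are known for particular kernel and sieve constructions (Newey et al., 1998; Qiu et al., 2021). The question of reaching the parametric rate by changing only a learner's input comes from Yu et al. (2026). Our proofs do not use their theorems.

**Inference with black-box models.** The product rate of Chernozhukov et al. (2018) is optimal when only fitted functions and their errors are supplied (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). The closest work to ours is Gu et al. (2026), extended by Gu (2026) and Hu and Simchi-Levi (2026). There the estimator has access to a hypothesis class with a controlled local Rademacher complexity. We share with these papers, and with Hirshberg and Wager (2021), the use of one balancing weight per observation. Their control of the weights comes from uniform convergence over the class, which is unavailable for a sealed learner.

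**Techniques.** The weight update is online gradient descent (Zinkevich, 2003), used much as in multicalibration (Hébert-Johnson et al., 2018). Wainwright (2025) refits on perturbations of a pilot to bound prediction error. Our labels are a form of randomized response (Warner, 1965). That privacy limits adaptive overfitting is due to Dwork et al. (2015), and Jung et al. (2020) argue through the posterior given the transcript. The factorization in Lemma 7 is the rectangle property of communication protocols (see Bar-Yossef et al., 2004). Lemma 8 adapts the rough-design obstruction of Robins and Ritov (1997), with moment matching as in Wu and Yang (2016) and Zeng et al. (2024).

## B Auxiliary Results

If $\mu$ is the regression function of $\nu$, the quantity inside the expectation in (2.1) equals
$$\int\Big[\tfrac12(\hat g-f^\star)^2-2(\mu-f^\star)(\hat g-f^\star)\Big]\,d\nu .$$
The integrand is convex in $\hat g$ and minimized at $2\mu-f^\star$. Clipping to $[-7,7]$ therefore preserves (2.1) whenever $|\mu|\le3$.

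Throughout, $u=f^\star-\hat f$. Inequality (2.1) under the true law gives $\mathbb E\|u\|_2^2\le Cr^2$.

### B.1 Two fits bracket the bias

**Lemma 6.** *Fix $\hat f$ and $\rho$. Let $\nu^\pm$ be laws for which (2.1) holds and whose covariate norms both equal $\|\cdot\|$. Suppose that for all $h$,*
$$\mathcal R_{\nu^\pm}(\hat f+h)-\mathcal R_{\nu^\pm}(\hat f)=\|h\|^2\mp2\eta\langle\rho,h\rangle. \tag{B.1}$$
*Write the two fits as $\hat f+h^\pm$, and define*
$$v=h^+-h^-,\qquad \bar h=\tfrac12(h^++h^-),\qquad \delta=r^2+\tfrac52\|u\|^2,\qquad \Gamma=\mathbb E\langle\rho,v\rangle+\delta/\eta .$$
*Then $\Gamma\ge0$, and*
$$|\mathbb E\langle\rho,\bar h-u\rangle|\le\Gamma/2,\qquad \mathbb E\|v\|^2\le16\eta\Gamma,\qquad \mathbb E\|\bar h\|^2\le4\eta\Gamma .$$

*Proof.* Put $A^\pm=\mathbb E\langle\rho,h^\pm-u\rangle$. Since $\frac12\|h-u\|^2\le\frac34\|h\|^2+\frac32\|u\|^2$, relations (2.1) and (B.1) give
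$$\tfrac14\mathbb E\|h^\pm\|^2\mp2\eta A^\pm\le\delta .$$
Adding the two inequalities yields $\mathbb E\|h^+\|^2+\mathbb E\|h^-\|^2\le8\eta\Gamma$. This proves $\Gamma\ge0$ and the last two bounds.

The same inequalities give $A^+\ge-\delta/(2\eta)$ and $A^-\le\delta/(2\eta)$. Since $A^+-A^-=\Gamma-\delta/\eta$, it follows that $|A^++A^-|\le\Gamma$. ∎

### B.2 Weights that balance every output of the learner

We analyze Algorithm 1 with an unlimited supply of observations in the pooling step. By Hoeffding's inequality, this changes the output with probability at most $\exp(-n^{1/3}/4)$. The errors and variance estimates of both versions have bounded second moments, so the change is negligible in all our bounds.

The pairs $(X_i,B_i)$ are now i.i.d. and independent of the pilot, with
$$\frac{\mathbb P(B_i=0\mid X_i)}{\mathbb P(B_i=1\mid X_i)}=\frac1{p(X_i)} .$$
Identify functions with their values on the pool. Put $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $\langle x,y\rangle_B=N^{-1}\sum_iB_ix_iy_i$, with corresponding norms $\|\cdot\|$ and $\|\cdot\|_B$. Let $v_k=g_k^+-g_k^-$.

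**Lemma 7.** *Under the conditions of Theorem 1 there is a random vector $w^*\in[-W,W]^N$ such that $\rho^*_i=(1-B_i)t(X_i)-B_iw_i^*$ satisfies*
$$|\mathbb E\langle\rho^*,v_k\rangle|\le Cn^{-2}\quad\text{for all }k,\qquad \mathbb E\|w^*-t/p\|^2\le C(\eta^2T\log n+n^{-2}).$$

*Proof.* Draw all resampling indices and all seeds of the learner in advance. Let $\mathcal T$ be generated by these, the pilot step, the pooled covariates and all artificial labels. The weight update does not use $B$. Hence $w_k$ is determined by the labels before round $k$ and the other listed variables, and every $v_k$ is $\mathcal T$-measurable.

Given $B$ and the past, a label attached to index $i$ in round $k$ equals $y\in\{-3,3\}$ with probability
$$\tfrac12\Big(1+\tfrac y9\big(\hat f(X_i)\pm\eta\rho_{k,i}\big)\Big).$$
For small $c$ we have $\eta W\le1$, so this probability lies in $[1/6,5/6]$. For a fixed sequence of labels, it depends on $B$ only through $B_i$. The likelihood of all labels therefore factorizes as $\prod_iL_i(B_i)$. Bayes' rule gives
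$$\frac{\mathbb P(B_i=0\mid\mathcal T)}{\mathbb P(B_i=1\mid\mathcal T)}=\frac{\Lambda_i}{p(X_i)},\qquad \Lambda_i=\frac{L_i(0)}{L_i(1)}. \tag{B.2}$$

Index $i$ is drawn a binomial number of times, with mean $2mT/N\le2T$. This number exceeds $12T$ with probability at most $2^{-12T}\le n^{-2}$.

Each draw adds to $\log\Lambda_i$ a term of absolute value at most $C\eta$. Given $B$ and the past, the mean of this term is a Bernoulli Kullback–Leibler divergence up to sign, so it has absolute value at most $C\eta^2$. Azuma's inequality, conditional on the indices and $B$, shows that
$$|\log\Lambda_i|\le C\eta\sqrt{T\log n}\le\log2$$
with probability at least $1-3n^{-2}$, provided $c$ is small.

Define $w_i^*=t(X_i)\min(\Lambda_i,2)/p(X_i)$. The second claim follows from the last display. By (B.2), $\mathbb E[\rho_i^*\mid\mathcal T]=0$ on $\{\Lambda_i\le2\}$. The first claim follows because $v_k$ is bounded and $\mathcal T$-measurable. ∎

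### B.3 A small function hidden by a rough design

**Lemma 8.** *Fix $0<\xi<1$, and let $n^{-1/2}\le s\le1$ and $0<\vartheta\le1$. Divide a set of volume $s^2$ into $D=2\lceil s^2n^{1+\xi}\rceil$ cells of equal volume. There is a prior on $(f,p)$ with these properties:*

- *$f$ is constant on each cell, zero elsewhere, and $|f|\le\vartheta$;*
- *$1/2\le p\le3/2$ and $\|p-1\|_2\le s$;*
- *under standard Gaussian noise, every estimator of $\int f$ has error at least $c_\xi\vartheta s^2$ with probability at least $1/2-o(1)$.*

*Proof.* Let $J=\lceil1/\xi\rceil+1$. For $0\le l\le J$ put $z_l=l/(2J)$ and $c_l=(-1)^l\binom Jl/(1+z_l)$. Let $(Z,S)=(z_l,(-1)^l)$ with probability proportional to $|c_l|$. A $J$th finite difference annihilates polynomials of lower degree, so
$$\mathbb E\big[S(1+Z)P(Z)\big]=0\qquad\text{whenever }\deg P<J. \tag{B.3}$$
Also $\mathbb ES>0$, because $\sum_lc_l=\int_0^1(1-x^{1/(2J)})^J\,dx$.

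Pair the cells, draw $(Z_j,S_j)$ independently for each pair, and draw one fair sign $\iota$. On the first cell of pair $j$ set $(p,f)=(1+Z_j,\ \iota\vartheta S_j)$. On the second set $(p,f)=(1-Z_j,\ 0)$. Elsewhere set $(p,f)=(1,0)$. By the law of large numbers, $\iota\int f\ge\vartheta s^2\,\mathbb ES/4$ with probability tending to one.

Each pair has a fixed mass, at most $n^{-1-\xi}$. The probability that some pair receives more than $J$ observations is at most $Dn^{-\xi(J+1)}=o(1)$. Condition on an allocation of observations to pairs for which this does not happen. Given $\iota$, different pairs are independent.

Consider a pair with $l$ observations in its first cell and $l'$ in its second. Its mixture density is proportional to $\mathbb E[(1+Z)^l(1-Z)^{l'}F(\iota S)]$, where $F$ is the product of the response densities. The difference between $\iota=1$ and $\iota=-1$ is
$$\big(F(1)-F(-1)\big)\,\mathbb E\big[S(1+Z)^l(1-Z)^{l'}\big].$$
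The first factor vanishes if $l=0$. Otherwise the second vanishes by (B.3). The two mixtures are thus $o(1)$ apart in total variation. The sign of any estimator therefore differs from $\iota$ with probability at least $1/2-o(1)$. ∎

### B.4 The examples in Section 2.1

Let $\hat g$ be least squares over a bounded class, and fix $g$ in that class. Standard localization bounds (Bartlett et al., 2005; Koltchinskii, 2006) give the first inequality below, and also the second when the class is convex:
$$\mathbb E\big[\mathcal R_\nu(\hat g)-\mathcal R_\nu(g)-\tfrac14\|\hat g-g\|_\nu^2\big]\le C\delta_m^2,\qquad \mathbb E\big[\mathcal R_\nu(\hat g)-\mathcal R_\nu(g)+\tfrac12\|\hat g-g\|_\nu^2\big]\le C\delta_m^2 .$$
Here $\delta_m^2=m^{-2/(2+\varrho)}$ for $\mathcal G$, and $\delta_m^2=M/m$ for $M$ functions or their convex hull. This covers least squares over $\mathcal G$.

Now train a library on half the data, and let $g_1$ be its least-squares member. Use the other half for stacking or selection.

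For stacking, add the first inequality for $(g_1,f^\star)$ to the second for $(\hat g,g_1)$. For selection, add the second for $(g_1,f^\star)$ to the first for $(\hat g,g_1)$. In both cases $\frac14\|x+y\|^2\le\frac12\|x\|^2+\frac12\|y\|^2$ gives (2.1).

## C Proofs of Theorem 1 and Corollary 3

**(I) Decomposition.** Put $\bar h_k=\bar g_k-\hat f$. The definition of $\hat\tau$ gives
$$\hat\tau-\tau(\hat f)=\frac2N\sum_iB_i\bar w_i\varepsilon_i+\frac2N\sum_i(1-B_i)t(X_i)u(X_i)+\frac2T\sum_k\langle\rho_k,\bar h_k-u\rangle . \tag{C.1}$$
Given the pilot, the middle term has mean $\int tu$ and variance at most $C\|u\|_2^2/n$. By Assumption 2.2, it differs from $\tau(f^\star)-\tau(\hat f)$ in $L^1$ by at most $C(r^2+r/\sqrt n)\le C'(r^2+1/n)$. It remains to bound the last term.

**(II) One round.** Let $\mathbb E_k$ condition on the pilot step, all $(X_i,B_i)$ and the rounds before $k$. Under this conditioning, each artificial dataset is i.i.d. from a law with $|Y|\le3$ that satisfies (B.1).

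Apply Lemma 6 with $\Gamma_k=\mathbb E_k\langle\rho_k,v_k\rangle+\delta/\eta$, and put $\bar\Gamma=T^{-1}\sum_k\mathbb E\Gamma_k$. The pool is independent of the pilot and has bounded density, so $\mathbb E\delta\le Cr^2$.

Split each summand of the last term of (C.1) into its conditional mean and a martingale difference. Since $\|\rho_k\|\le W$,
$$\mathbb E\Big|\frac1T\sum_k\langle\rho_k,\bar h_k-u\rangle\Big|\le\frac{\bar\Gamma}2+W\sqrt{\frac{4\eta\bar\Gamma}T}\le C\Big(\bar\Gamma+\frac\eta T\Big). \tag{C.2}$$

**(III) Summing over rounds.** Let $\gamma=1/(32\eta)$ and $e_k=v_k-\lambda(w_k-w_1)$. Clipping moves no coordinate away from $w^*$. Hence, on every sample path,
$$\langle e_k,w^*-w_k\rangle_B\le\frac{\|w_k-w^*\|_B^2-\|w_{k+1}-w^*\|_B^2}{2\gamma}+\gamma\|v_k\|^2+4\gamma\lambda^2W^2 .$$
Since $\rho_{k,i}-\rho_i^*=B_i(w_i^*-w_{k,i})$, the left side is at least
$$\langle\rho_k-\rho^*,v_k\rangle+\frac\lambda2\Big(\|w_k-w_1\|_B^2-\|w^*-w_1\|_B^2\Big).$$

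Average over $k$ and take expectations. The first term on the right telescopes to at most $64W^2\eta/T$. By Lemma 6, the second contributes at most $\bar\Gamma/2$. Lemma 7 bounds the term involving $\rho^*$. Convexity of the squared norm then gives
$$\bar\Gamma+\lambda\,\mathbb E\Big(\|\bar w-w_1\|_B^2-\|w^*-w_1\|_B^2\Big)\le C\Delta,\qquad \Delta=\frac\eta T+\frac{r^2+\lambda^2}\eta+\frac1{n^2}. \tag{C.3}$$
Thus $\bar\Gamma\le C(\Delta+\lambda)$. Together with (C.2) and $\lambda\le\eta$, this proves (3.1).

The weights are bounded and independent of the pooled noise variables. The leading term of (3.1) therefore has second moment $O(1/n)$. Substituting the stated $\eta$ and $T$ proves (3.2). ∎

**Proof of Corollary 3.** Except with exponentially small probability, the first half of the sample contains $m$ complete cases. Fit the pilot on these. Overlap bounds its mean squared error under the law of $X$ by $2r^2/e_0$.

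Use the second half as the pool, with its observed $B_i$, with $t=1$ and with $W=2/e_0$. Lemma 7 holds with $1/p$ replaced by the odds of $B=0$ given $X$. Steps (II) and (III) are unchanged.

Take as the estimator $N^{-1}\sum_i[B_iY_i+(1-B_i)\hat f(X_i)]$ plus half the correction in Algorithm 1. By (C.1), it differs from $N^{-1}\sum_i[B_iY_i+(1-B_i)f^\star(X_i)]$ by the term in (C.2) and a centered noise term of order $n^{-1/2}$. The latter average has bounded i.i.d. summands with mean $\mathbb Ef^\star(X)$. ∎

## D Proof of Theorem 2

Under (3.3) we have $\eta^2T\log n\to0$, $\Delta=o(\lambda)$ and $\sqrt n\,\mathbb E|\mathrm{Rem}|=O(1/\log n)$. Lemma 7 and Assumption 2.2 give $\mathbb E\|w^*-\alpha^\star\|^2\to0$. Since $\bar\Gamma\ge0$, inequality (C.3) implies
$$\mathbb E\|\bar w-w^0\|_B^2\le\mathbb E\|\alpha^\star-w^0\|_B^2+o(1). \tag{D.1}$$

**Part (a).** Condition on everything except the pooled noise. The sum $U=2\sqrt n\,N^{-1}\sum_iB_i\bar w_i\varepsilon_i$ has conditional variance $V=4n\sigma^2\|\bar w\|_B^2/N$. Expanding the squares in $\hat V$ gives $\mathbb E|\hat V-V|\le C(n^{-1/2}+r)=o(1/\log n)$. Consequently
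$$\frac{\sqrt n\,(\hat\tau-\tau(f^\star))}{\sqrt{\hat V+1/\log n}}=\frac U{\sqrt{V+1/\log n}}+o_P(1).$$
If $V\ge\log^{-2}n$, the Berry–Esseen bound for $U/\sqrt V$ is $O(n^{-1/2}\log^3n)$. Otherwise the ratio on the right has variance at most $1/\log n$. Both cases give the claimed coverage.

When $w^0=0$, combine (D.1) with $4n/N\to2$ and $\mathbb E\|\alpha^\star\|_B^2=\frac12\int t_{f^\star}^2/p$. This gives $\mathbb E\hat V\le V^\star+o(1)$. All bounds used are uniform.

**Part (b).** Now (D.1) gives $\mathbb E\|\bar w-\alpha^\star\|_B^2\to0$. Replacing $\bar w_i$ by $\alpha^\star(X_i)$ therefore changes $U$ by $o_P(1)$. The pool contains $n-o_P(n)$ of the original observations, selected independently of their values, and $2n/N\to1$. This proves asymptotic linearity, and the central limit theorem finishes the proof. ∎

## E Proof of Theorem 4

### E.1 The power $3/2$

**Lemma 9.** *Given $D$ cells, let a learner return $\omega>0$ times the sample mean on each occupied cell, and zero elsewhere. Suppose $f$ is constant on each cell, zero elsewhere, and $|f|\le\vartheta$. If $\mathbb E_\nu[Y^2\mid X]\le M_0$ and the cells have total $\nu$-mass $Q$, then*
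$$\mathbb E\mathcal R_\nu(\hat g)-\mathcal R_\nu(f)\le M_0\omega^2Q+\frac{\vartheta^2}{2\omega}\Big(Q+\frac Dm\Big).$$

*Proof.* A cell of mass $q>0$ and mean response $\mu$ is occupied with probability $\pi=1-(1-q)^m\ge mq/(1+mq)$. Its contribution to the excess risk is at most
$$q\big(M_0\omega^2-2\omega\pi\mu^2+2\vartheta|\mu|\big)\le qM_0\omega^2+\frac{\vartheta^2q}{2\omega\pi}.$$
Use $q/\pi\le q+1/m$ and sum over cells. ∎

For part (a), take the cells of Lemma 8 with $s=1$. Set $M_0=9$, $\omega=r/5$ and $\vartheta=c\,r^{3/2}n^{-\xi/2}$. For small $c$, Lemma 9 bounds the excess risk by $r^2$ for all $m\ge n/4$ and every $f$ in the support of the prior.

This learner does not depend on $(f,p)$. A wrapper calling it is therefore an ordinary estimator, and Lemma 8 applies. ∎

### E.2 Guarantees at every sample size

For part (b) we add a secret sign pattern to the regression function. The learner reveals $f^\star$ only when its input is strongly correlated with that pattern.

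Take the cells and prior of Lemma 8 with $s=1$ and $\vartheta=n^{-1/2+\xi}$, and call its function $f_0$. Let $\psi$ take independent fair signs $\psi_j$ on the cells. Put
$$f^\star=f_0+\kappa\psi,\qquad \kappa=n^{-1/3+2\xi},\qquad K=8n\kappa^2 .$$
Then $\kappa/2\le|f^\star|\le2\kappa$ everywhere.

**(I) The learner.** If $m\le n^{1/3}$, return zero. The excess risk is at most $12\kappa\le m^{-2/3}$.

Otherwise take three disjoint parts of the input, each of size $m'=\lfloor m/3\rfloor$. Let $N_j$ be the cell counts in the first part. Define
$$\ell=C_0\log m,\qquad \bar q_j=(2N_j+\ell)/m',\qquad \omega=\tfrac12\min(m,n)^{-1/3},$$
where $C_0$ is a large constant. We classify cells as light or heavy, writing $\bar Q$ for the sum of $\bar q_j$ over light cells and $n_h$ for the number of heavy cells.

- If $m\le n$, set $H=m^{1/3}$ and call a cell heavy when $\bar q_j>1/(2H)$. Such a cell has $N_j>m'/(8H)$, so $n_h\le8H$.
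- If $m>n$, start with all cells light. While some light cell has $\bar q_j>\bar Q/(2K\log n)$, make it heavy and update $\bar Q$. Then set $H=K\log n/\bar Q$. Each step multiplies $\bar Q$ by at most $1-1/(2K\log n)$, and a nonzero $\bar Q$ lies in $[1/m,m^5]$. Hence $n_h\le CK\ell^2$.

In both cases $H\bar q_j\le1/2$ on light cells. If no light cell remains, omit the test below and all terms involving light cells.

Let $y_j$ and $y'_j$ be the sums of the labels in cell $j$ from the second and third parts, divided by $m'$. On a heavy cell, let $h$ be the second-part sample mean, or zero if the cell is empty. On a light cell, let
$$h=c_jy_j,\qquad c_j=H+\omega/\bar q_j .$$
Below, dot products and Euclidean norms $|\cdot|$ of vectors run over light cells. The learner returns $f^\star$ if
$$\psi\cdot y'>\sqrt K\,|y'|, \tag{E.1}$$
and returns $\mathrm{clip}_3(h)$ otherwise.

**(II) The risk of $h$.** Fix $\nu$ as in (3.4). Let $q_j$ be the mass of cell $j$, let $b_j=\mathbb E_\nu[Y\mathbf 1\{X\in\text{cell }j\}]$, and let $Q$ be the total mass of the light cells.

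Since $D\le m^4$, Bernstein's inequality shows that, with probability at least $1-1/m$,
$$q_j\le\bar q_j\le3q_j+2\ell/m'\qquad\text{for all }j .$$
The complementary event contributes $O(1/m)$ to the excess risk. Condition on a first part satisfying these bounds. Clipping $h$ can only reduce its risk.

Each heavy cell contributes at most $18/m'$ to the excess risk of $h$. On a light cell, $c_jq_j\le1$, $\mathbb Ey_j=b_j$ and $\operatorname{Var}y_j\le9q_j/m'$. Writing $h_j$ and $f_j^\star$ for the values on that cell, we obtain
$$\mathbb E\big[q_jh_j^2-2b_jh_j\big]\le-c_jb_j^2+9(c_jq_j)^2/m',$$
$$2b_jf_j^\star-q_j(f_j^\star)^2\le2\kappa\psi_jb_j+\omega b_j^2/\bar q_j+\vartheta^2\bar q_j/\omega-\kappa^2q_j/4 .$$
The two left sides add up to the cell's excess risk. Also
$$\sum_{\rm light}(c_jq_j)^2\le HQ+2\omega^2\min(D,m),\qquad -H|b|^2\le-2\kappa\sqrt K|b|+\kappa^2K/H .$$
Summing over cells, the expected excess risk $\mathcal E$ of $h$ satisfies
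$$\mathcal E\le2\kappa\big(\psi\cdot b-\sqrt K|b|\big)-\frac{\kappa^2Q}4+R,$$
where
$$R=\frac{\kappa^2K}H+\frac{\vartheta^2\bar Q}\omega+\frac Cm\big(n_h+HQ+\omega^2\min(D,m)\big).$$

**(III) The risk of the learner.** Let $\pi$ be the conditional probability that (E.1) fails. On that event,
$$\psi\cdot b-\sqrt K|b|\le|\psi\cdot(y'-b)|+\sqrt K\,|y'-b| .$$
The right side has $L^2$ norm at most $6\sqrt{KQ/m'}$. The test is conditionally independent of $h$, and returning $f^\star$ has zero excess risk. By Cauchy–Schwarz, the learner's excess risk is at most
$$\pi\mathcal E\le12\kappa\sqrt{\pi KQ/m'}-\pi\kappa^2Q/4+\pi R. \tag{E.2}$$

Suppose $n^{1/3}<m\le n$. Then $\bar Q\le C\ell D/m$, and
$$\kappa\sqrt{K/m}\lesssim n^{4\xi}m^{-2/3},\qquad \kappa^2K/H\lesssim n^{8\xi}m^{-2/3},\qquad \vartheta^2\bar Q/\omega\lesssim\ell n^{3\xi}m^{-2/3}.$$
The rest of $R$ is $O(m^{-2/3})$. Since $n\le m^3$, the right side of (E.2) is at most $Cm^{24\xi-2/3}$.

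Suppose $m>n$. The first term of (E.2) is at most $\pi\kappa^2Q/8+CK/m$. Since $\vartheta^2/\omega\le\kappa^2/\log n$,
$$\frac{\kappa^2K}H+\frac{\vartheta^2\bar Q}\omega\le\frac{2\kappa^2\bar Q}{\log n}\le\frac{\kappa^2Q}8+\frac{C\ell\kappa^2D}m .$$
The terms in $\kappa^2Q$ cancel. What remains is at most $C\ell^2n^{1/3+5\xi}/m\le C\ell^2m^{5\xi-2/3}$.

Finally, $m^{-2a}=m^{30\xi-2/3}$. Thus (3.4) holds for all $m$ once $n$ is large.

**(IV) The wrapper does not pass the test.** Let $\mathtt{Alg}_0$ be the same learner with the test removed, so that it never takes the branch returning $f^\star$. It does not depend on $(f_0,p,\psi)$. Run the wrapper with $\mathtt{Alg}_0$, and let $F$ be the event that some call satisfies (E.1). Outside $F$, this run coincides with the run using `Alg`.

Consider the auxiliary law in which the responses are $f_0(X)+\varepsilon$. Under it, the whole run is independent of $\psi$. Hoeffding's inequality and a union bound give $F$ probability at most $\exp(n^{1/3}-K/2)$.

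The likelihood ratio of the true law to the auxiliary law has second moment $\exp(n\kappa^2)$. By Cauchy–Schwarz,
$$\mathbb P(F)\le\exp\big\{(n^{1/3}-3n\kappa^2)/2\big\}\to0 .$$

Now take a sample from the model of Lemma 8. Draw $\psi$, add $\kappa\psi(X_i)$ to the responses, run the wrapper with $\mathtt{Alg}_0$, and subtract $\kappa\int\psi$. This is an estimator of $\int f_0$, so its error is at least $c_\xi\vartheta$ with probability at least $1/2-o(1)$. Since $\mathbb P(F)\to0$, the same holds for the original wrapper on average over the prior, and hence for some instance. ∎

## F Proof of Theorem 5

**Upper bound.** Split the sample into three parts, each of size at least $m$. Fit the pilot $\hat f$ on $m$ points of the first part, and set $t=t_{\hat f}$. Let
$$T=\lceil s/r\rceil,\qquad \eta^2=c/T,\qquad \gamma=1/(32p_{\max}\eta),\qquad w_1=t/\hat p,$$
where $c$ is a small constant. The weights are now functions on $[0,1]^d$.

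In round $k$, for each sign, generate $m$ points independently as follows.

- With probability $1-\eta^2$, draw $X$ uniformly and give it the label $\hat f(X)\pm\eta t(X)/(1-\eta^2)$.
- Otherwise take the next unused covariate from the second part and give it the label $\hat f(X)\mp w_k(X)/\eta$.

The number of real covariates needed is binomial with mean $2cm$. The supply therefore fails with exponentially small probability, and we may treat it as unlimited.

Given the past, each dataset is i.i.d. Its covariate density is $q=1-\eta^2+\eta^2p\in[1/2,2]$, and its conditional second moment is bounded by a constant. Its regression function is $\hat f\pm\eta\rho_k$, where $\rho_k=(t-pw_k)/q$ and $\eta|\rho_k|\le1$. Thus Lemma 6 applies to the clipped fits, with the inner product of $L^2(q)$.

Define $v_k$, $\bar g_k$, $\bar h_k$, $\Gamma_k$ and $\bar\Gamma$ as before, and update $w_{k+1}=\mathrm{clip}_W(w_k+\gamma v_k)$. With $\mathbb P_3$ the empirical mean over the third part, return
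$$\hat\tau=\tau(\hat f)+\frac1T\sum_k\Big[\int t\,\bar h_k+\mathbb P_3\big\{w_k(X)(Y-\bar g_k(X))\big\}\Big].$$
The third part is independent of all fits and weights. Hence
$$\hat\tau-\tau(f^\star)=\frac1T\sum_k\langle\rho_k,\bar h_k-u\rangle+O_P(n^{-1/2}+r^2). \tag{F.1}$$

Let $\Phi_k=\int(w_k-t/p)^2p$. Then $\Phi_1\le Cs^2$ and $\|\rho_k\|^2\le C\Phi_k$. Expanding the square and using Lemma 6 gives
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-2\gamma\,\mathbb E_k\langle\rho_k,v_k\rangle+2p_{\max}\gamma^2\,\mathbb E_k\|v_k\|^2\le\Phi_k-\gamma\Gamma_k+2\gamma\delta/\eta .$$
We have $T\gamma\,\mathbb E\delta/\eta\lesssim T^2r^2\lesssim s^2$. Summing over $k$ therefore gives
$$\bar\Gamma\lesssim\eta s^2/T\asymp r^{3/2}s^{1/2}.$$
By Lemma 6, this bounds the average of the conditional means in (F.1).

For the martingale part, note that $\Phi_k+2\gamma\delta(T+1-k)/\eta$ is a nonnegative supermartingale with initial mean $O(s^2)$. Hence $\mathbb P(\max_k\Phi_k>As^2)\le C/A$ for every $A>0$.

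Multiply the $k$th martingale difference by $\mathbf 1\{\Phi_k\le As^2\}$. The resulting average has second moment at most $CAs^2\eta\bar\Gamma/T\lesssim Ar^3s$. The martingale part is thus $O_P(r^{3/2}s^{1/2})$. Since $r^2\le r^{3/2}s^{1/2}$, the upper bound follows.

**Lower bound.** Apply Lemma 8 with the given $s$, and take $\hat p\equiv1$. Under every law allowed in Assumption 3.1, the cells have mass $Q\le2s^2$. Also $D/m\le Cs^2n^\xi$.

In Lemma 9 take
$$\omega=c_1r/s,\qquad \vartheta=c_2(r/s)^{3/2}n^{-\xi/2}.$$
Choosing $c_1$ small, and then $c_2$ small, makes the excess risk at most $r^2$. The learner does not depend on $(f^\star,p)$. Lemma 8 therefore gives every wrapper an error of at least $c_\xi\vartheta s^2\asymp r^{3/2}s^{1/2}n^{-\xi/2}$ with probability at least $1/2-o(1)$. ∎
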